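# On the Effect of Discarding Features on the Convergence of EM for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discarding features brings the components of a Gaussian mixture closer together, so one expects it to slow the EM algorithm. We ask whether it can do the opposite, and by how much. Our measure is the condition number of the effective Hessian of Xu and Jordan, at the true parameters and in the large-sample limit. For mixtures whose components share a covariance matrix, we determine the largest factor by which discarding $n$ features can reduce this condition number. When the mixing proportions and means are estimated, we obtain the factor exactly: it is $\cosh 1=1.543\ldots$ for one feature and is asymptotic to $\sqrt{en}$. When the covariances are also estimated, it is asymptotic to $en/2$. These bounds hold for any number of components, any mixing proportions and any separation. If the covariances are unequal, or if the mixing proportions are known, the gain from discarding a single feature is unbounded.

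## 1 Introduction

The speed of the EM algorithm for Gaussian mixtures is usually explained by the separation of the components. Redner and Walker (1984) observed slow convergence for overlapping components. Xu and Jordan (1995) wrote the EM step as a matrix $P$ times the gradient of the log likelihood. They measured its speed by the condition number of an effective Hessian $E^TPHE$, which in their experiments rose from 3.6 to 61 when the separation was halved. Ma, Xu and Jordan (2000) proved that the asymptotic convergence rate tends to zero with the overlap, and Naim and Gildea (2012) studied the influence of the mixing proportions. Kunstner, Kumar and Schmidt (2021) give a more recent account in terms of missing information.

This explanation suggests a data processing inequality. If some coordinates of the data are discarded, no Mahalanobis distance between means increases, and the posterior probabilities become on average less decisive. EM should therefore become slower. There is room for doubt, however, because the reduced model also has fewer parameters. Projection is a familiar way of preparing data for EM (Dasgupta, 2000), and high dimension can obstruct the early phase of gradient EM (Zhang, Zhou, Xu, Fazel & Du, 2026). We know of no general comparison of the local rates before and after projection when the means are estimated.

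In this paper we show that the inequality is false, even for components with a common covariance matrix. For such mixtures it becomes true after multiplication by a factor that depends only on the number of discarded features. We find the best factor exactly when the covariances are known, and to leading order when they are estimated.

Section 2 expresses the condition number as an extremal problem. Section 3 proves the upper bounds, and Section 4 shows that they are sharp. Section 5 treats unequal covariances and known mixing proportions, and Section 6 concludes.

## 2 The effective Hessian of EM

Consider a mixture $\rho=\sum_{j=1}^K\alpha_j\rho_j$ of $K\ge2$ distinct Gaussian densities $\rho_j=N(m_j,\Sigma_j)$, with all $\alpha_j>0$ and with parameter vector $\Theta$. We index three versions of EM by an integer $p$:

- $p=0$: only the mixing proportions are estimated;
- $p=1$: the proportions and means are estimated;
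- $p=2$: the proportions, the means and all $K$ covariance matrices are estimated.

Given $N$ samples, let $N_j$ be the sum of the posterior probabilities of component $j$. The matrix $P$ of Xu and Jordan is block diagonal, with blocks
$$\frac{\mathrm{diag}[\alpha]-\alpha\alpha^T}{N},\qquad \frac{\Sigma_j}{N_j},\qquad \frac{2\,\Sigma_j\otimes\Sigma_j}{N_j}.$$
Let $H$ be the Hessian of the log likelihood, and let the columns of $E$ be an orthonormal basis of the admissible parameter directions. At the true parameters, the law of large numbers gives $-E^TPHE\to I_c^{-1}I_o$, where $I_c$ and $I_o$ are the Fisher information matrices with and without the component labels. The eigenvalues of this limit lie in $[0,1]$. If $\lambda_p(\Theta)$ is the smallest, the local convergence rate of EM is $1-\lambda_p(\Theta)$ (Dempster, Laird & Rubin, 1977).

For a positive density $q$, write $\|u\|_q^2=\int u^2/q$. A labeled score is a family of polynomials $f_1,\dots,f_K$ of degree at most $p$ with $\sum_j\alpha_j\int f_j\rho_j=0$. The corresponding unlabeled score is $\sum_j\alpha_jf_j\rho_j/\rho$. Hence
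$$\lambda_p(\Theta)=\min_{\deg f_j\le p}\ \frac{\big\|\sum_j\alpha_jf_j\rho_j\big\|_\rho^2}{\sum_j\alpha_j\int f_j^2\rho_j}.\tag{1}$$
We have dropped the mean-zero constraint. This is harmless, since adding a constant $c$ to a score adds $c^2$ to both the numerator and the denominator, and the quotient is at most one.

Eq. (1) is invariant under invertible affine maps of the data. Its numerator is positive definite. Indeed, on a generic line the $\rho_j$ decay at exponentially different rates, so that $\sum_j\alpha_jf_j\rho_j=0$ forces each $f_j$ in turn to vanish on that line. For $p\ge1$ the quotient equals one when all the $f_j$ are the same centered linear function. The limiting condition number is therefore
$$\kappa_p(\Theta)=\lim_{N\to\infty}\kappa[E^TPHE]=1/\lambda_p(\Theta),\qquad p=1,2.$$

Now split the data into retained features $y$ and discarded features $x\in\mathbb R^n$. Let $\Theta^-$ describe the marginal mixture $\rho^-=\sum_j\alpha_j\rho_j^-$ of $y$, whose components we assume distinct. The quantity that we wish to find is
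$$C_p(n)=\sup\frac{\kappa_p(\Theta)}{\kappa_p(\Theta^-)},\qquad p=1,2.\tag{2}$$
The supremum is over all mixtures with $\Sigma_1=\dots=\Sigma_K$, with any $K$ and any number of retained features. For $p=2$ the true covariances are equal but are estimated separately, as in the experiments of Xu and Jordan.

We use the following notation. The standard normal density in any dimension is $\phi$, its translate with mean $m$ is $\phi_m$, and $He_\beta$ are the Hermite polynomials. A power series $g=\sum_\beta g_\beta t^\beta$ has norm $\|g\|_F^2=\sum_\beta\beta!\,g_\beta^2$. The *symbol* of a function $u$ is $\int u(z)e^{t\cdot z-|t|^2/2}dz$, and Hermite expansion shows that the symbol has norm $\|u\|_\phi$ (Bargmann, 1961). For a polynomial $g$, the function
$$g(-\partial)\phi_m=\sum_\beta g_\beta He_\beta(\cdot-m)\,\phi_m$$
has symbol $g(t)e^{m\cdot t}$, and $\|g(-\partial)\phi_m\|_{\phi_m}=\|g\|_F$.

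## 3 Connection between the full and reduced problems

Let $\Phi_n(s)$ be the average of $e^{s\omega_1}$ over the unit sphere of $\mathbb R^n$:
$$\Phi_n(s)=\sum_{k\ge0}\frac{s^{2k}}{2^kk!\;n(n+2)\cdots(n+2k-2)}\le e^{s^2/(2n)}.\tag{3}$$
The following theorem applies to all mixtures with a common covariance, and to some others.

**Theorem 1** *Suppose that in component $j$ the conditional law of $x$ given $y$ is $N(\mu_j+By,\Gamma)$, where $B$ and $\Gamma$ do not depend on $j$. Then $\lambda_p(\Theta^-)\le U_p(n)\,\lambda_p(\Theta)$, where $U_0(n)=1$ and*
$$U_1(n)=\min_{0<s\le n}\frac{n\,\Phi_n(s)}{s}\le\sqrt{en},\qquad U_2(n)=\frac{n+2}{2}\,e^{(1+2/\sqrt n)^2}\quad(n\ge4).$$
*For $n<4$ we take $U_2(n)=U_2(4)$. In all cases $n$ may be replaced by $\min(n,K-1)$.*

The proof takes a Fourier transform in the discarded features. It rests on the following inequality, in which $\hat u(\omega)=\int u(x)e^{i\omega\cdot x}dx$.

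**Lemma 1** *Let $q$ be a mixture of translates of $\phi$ on $\mathbb R^n$. Let $\sigma$ be a compactly supported probability measure, and let $M$ be the maximum of $\int e^{\omega\cdot\omega'}d\sigma(\omega')$ over $\omega$ in its support. Then*
$$\int e^{|\omega|^2}|\hat u(\omega)|^2\,d\sigma(\omega)\le M\|u\|_q^2.$$

**Proof.** Let $c(\omega)$ be the complex conjugate of $e^{|\omega|^2/2}\hat u(\omega)$, and put $\psi(x)=\int c(\omega)e^{|\omega|^2/2+i\omega\cdot x}d\sigma$. For every $\mu$,
$$\int|\psi|^2\phi_\mu=\iint c(\omega)\overline{c(\omega')}\,e^{i(\omega-\omega')\cdot\mu}e^{\omega\cdot\omega'}d\sigma\,d\sigma\le M\int|c|^2d\sigma,$$
because $2|c(\omega)c(\omega')|\le|c(\omega)|^2+|c(\omega')|^2$. The same bound then holds for $\int|\psi|^2q$. Since $\int|c|^2d\sigma=\int\psi u$, the Cauchy–Schwarz inequality completes the proof. □

**Proof of Theorem 1.** (1) Replacing $x$ by $\Gamma^{-1/2}(x-By)$, we may assume that $\rho_j=\rho_j^-(y)\phi_{\mu_j}(x)$. Given polynomials $f_j$ of degree at most $p$, write
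$$f_j=\sum_\beta f_{j\beta}(y)He_\beta(x-\mu_j),\qquad g_{j,y}(t)=\sum_\beta f_{j\beta}(y)t^\beta.$$
The Fourier transform in $x$ of $u=\sum_j\alpha_jf_j\rho_j$ satisfies
$$e^{|\omega|^2/2}\hat u(y,\omega)=\sum_j\alpha_j\,e^{i\omega\cdot\mu_j}g_{j,y}(i\omega)\,\rho_j^-(y).$$
For fixed $\omega$, the coefficient of $\alpha_j\rho_j^-$ is a complex polynomial in $y$ of degree at most $p$. Apply Lemma 1 for each $y$, with $q=\rho(y,\cdot)/\rho^-(y)$. Then apply Eq. (1) for $\Theta^-$ to the real and imaginary parts. This yields
$$M\|u\|_\rho^2\ge\lambda_p(\Theta^-)\sum_j\alpha_j\iint|g_{j,y}(i\omega)|^2\,d\sigma\,\rho_j^-(y)\,dy.$$
Suppose that $\int|g(i\omega)|^2d\sigma\ge c_\sigma\|g\|_F^2$ for all real polynomials $g$ of degree at most $p$. Since $\int\|g_{j,y}\|_F^2\,\rho_j^-dy=\int f_j^2\rho_j$, we obtain
$$\lambda_p(\Theta^-)\le(M/c_\sigma)\,\lambda_p(\Theta).$$

(2) We now choose $\sigma$. For $p=0$, take the point mass at zero. For $p=1$, take the uniform measure on $|\omega|^2=s\le n$. Then $M=\Phi_n(s)$, and $g=a+b\cdot t$ gives $\int|g(i\omega)|^2d\sigma=a^2+s|b|^2/n$, so that $c_\sigma=s/n$. The choice $s=\sqrt n$ and Eq. (3) give $U_1(n)\le\sqrt{en}$.

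For $p=2$ and $n\ge4$, take the equal mixture of the uniform measures on $|\omega|^2=\sqrt{2n}\pm\sqrt8$. By Eq. (3), $M\le e^{(1+2/\sqrt n)^2}$. Write
$$g=a+b\cdot t+c|t|^2/\sqrt{2n}+t^TCt,$$
with $C$ symmetric and traceless. Then $\|g\|_F^2=a^2+|b|^2+c^2+2\,\mathrm{tr}\,C^2$, and
$$\int|g(i\omega)|^2d\sigma=(a-c)^2+\frac4nc^2+\sqrt{\frac2n}\,|b|^2+\frac{2n+8}{n(n+2)}\,2\,\mathrm{tr}\,C^2.$$
The form in $(a,c)$ has determinant $4/n$ and trace $2+4/n$, so its smaller eigenvalue is at least $2/(n+2)$. The coefficients of $|b|^2$ and $2\,\mathrm{tr}\,C^2$ obey the same bound. Thus we may take $c_\sigma=2/(n+2)$.

(3) Appending a standard normal feature, independent of the label and the other features, does not change $\lambda_p$. Indeed, Hermite expansion in that feature splits the numerator and denominator of Eq. (1) into matching sums of the original forms. We may therefore increase $n$ to four. Also, after a rigid motion of $x$, all the $\mu_j$ lie in the first $\min(n,K-1)$ coordinates, and the remaining coordinates are features of this kind. □

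Theorem 1 also limits the benefit of added noise. If $X$ is the data and $Z$ is an independent standard normal vector in $\mathbb R^n$, then $(X+AZ,Z)$ is an invertible linear image of $(X,Z)$. By part (3) it has the same $\lambda_p$ as $X$, and we may now discard $Z$.

**Corollary 1** *Adding independent Gaussian noise of rank $n$ to a mixture with a common covariance multiplies $\lambda_p$ by at most $U_p(\min(n,K-1))$.*

The case $p=0$ is the classical data processing inequality for Fisher information (see, e.g., Zamir, 1998), since $I_c$ is then unchanged. That inequality does not cover $p\ge1$, where the reduced data say nothing about some parameters of the full model. The rate comparisons of Meng and van Dyk (1997) and Yu (2010) keep the likelihood fixed and change the missing data, whereas here the likelihood itself changes. The noise benefits of Osoba and Kosko (2018) concern noise chosen in the light of the current iterate. Aishwarya and Li (2024) proved that no contraction of the means increases the mutual information between label and observation. As we show next, the corresponding statement for $\lambda_p$ fails even for projections. The duality argument in Lemma 1 is borrowed from Fourier restriction theory (Tomas, 1975).

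## 4 Sharpness of the bounds

**Theorem 2** *For every $n\ge1$,*
$$C_1(n)=\min_{0<s\le n}\frac{n\,\Phi_n(s)}{s},\qquad \frac{e^2\,n(n+1)}{2(n+2)}\Big(1+\frac2n\Big)^{-n/2}\le C_2(n)\le U_2(n).$$
*In particular $C_1(1)=\cosh1$, and as $n\to\infty$ we have $C_1(n)\sim\sqrt{en}$ and $C_2(n)\sim en/2$.*

We prove the theorem by means of three lemmas. The mixtures that we construct have heavy, medium and light components. The light components carry the slowest direction of EM. The medium components cancel part of their effect on the density, and the heavy components determine the norm in which the remainder is measured.

**Lemma 2** *Divide finitely many distinct Gaussians into heavy, medium and light ones. Suppose that the heavy and light ones have covariance $I$, and that the medium ones have covariance less than $2I$. Let $q$ be the equal mixture of the heavy components. Let $W$ be spanned by the functions $f\rho_j$, with $\deg f\le p$ and $j$ heavy or medium.*

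*Give each light component weight $\delta^2$ and each medium component weight $\delta$, and share the rest equally among the heavy components. Then, as $\delta\to0$,*
$$\frac{\lambda_p}{\delta^2}\to\Lambda=\min\Big\{\Big\|u+\sum_{j\ \mathrm{light}}g_j(-\partial)\rho_j\Big\|_q^2:\ u\in W,\ \deg g_j\le p,\ \sum_j\|g_j\|_F^2=1\Big\}.$$

**Proof.** Put $u_j=\alpha_jf_j\rho_j$ in Eq. (1). Then $\delta^2/\lambda_p$ is the maximum of
$$\frac{\sum_j(\delta^2/\alpha_j)\|u_j\|_{\rho_j}^2}{\|\sum_ju_j\|_\rho^2}$$
over a fixed finite-dimensional space. The numerator tends to the sum of $\|u_j\|^2_{\rho_j}$ over the light components. Since $\rho\ge q/2$ for small $\delta$, dominated convergence shows that the denominator tends to $\|\sum_ju_j\|_q^2$, which is finite and positive definite. □

We write $\Lambda^-$ for the corresponding limit in the reduced model, so that $\kappa_p(\Theta)/\kappa_p(\Theta^-)\to\Lambda^-/\Lambda$.

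Call a function *flat* at a point if it and its derivatives of order at most $p$ vanish there. We will bound $\Lambda^-$ from below by the following test. Suppose that all covariances are $I$, and let polynomials $G_j$ of degree at most $p$ with $\sum_j\|G_j\|_F^2=1$ be given for the light components. Suppose that $F=\psi*\phi$ is flat at the heavy and medium means, and that $F-G_j(\cdot-z_j)$ is flat at each light mean $z_j$. Since $\int\psi\,g(-\partial)\phi_z=(g(\partial)F)(z)$, the integral of $\psi$ against $u+\sum_jG_j(-\partial)\phi_{z_j}$ equals one for every $u\in W$. Hence
$$\Big\|u+\sum_jG_j(-\partial)\phi_{z_j}\Big\|_q^2\ge\Big(\int\psi^2q\Big)^{-1}.\tag{4}$$

The next lemma is the main step. It shows that the retained features can be made to couple the light components to the heavy ones through an arbitrary matrix.

**Lemma 3** *Let $p\in\{1,2\}$, and let $S$ be a real matrix with $|Sa|\ge|a|$ for all $a$. Attach a point $\mu_i'\in\mathbb R^n$ to each row. Attach a point $\mu_j\in\mathbb R^n$ and a real polynomial $g_j$ of degree at most $p$ to each column, with $\sum_j\|g_j\|_F^2=1$. Then*
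$$\frac1{C_p(n)}\le A:=\sum_i\Big\|\sum_jS_{ij}\,g_j(t)\,e^{(\mu_j-\mu_i')\cdot t}\Big\|_F^2.$$

**Proof.** Translate so that $\mu_1'=0$. Put $v_j=g_j(-\partial)\phi_{\mu_j}$ and $u_i=\sum_jS_{ij}v_j$, so that $A=\sum_i\|u_i\|^2_{\phi_{\mu_i'}}$. Fix a small $\gamma>0$. The retained features will consist of two blocks, $y$ and $w$, and every component will have covariance $I$.

(1) We first build the heavy components. Let $S$ have $d$ rows, let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and define
$$q_1(y,x)=\frac1{2d}\sum_{i,\pm}\phi_{\pm e_i}(y)\,\phi_{\mu_i'}(x)=q_0(y)\sum_ih_i(y)\,\phi_{\mu_i'}(x).$$
Here the marginal $q_0$ is proportional to $\phi(y)\sum_l\cosh y_l$, and $h_i=\cosh y_i/\sum_l\cosh y_l$. Both $q_0$ and $q_1$ exceed a positive multiple of $\phi$. Thus convergence in $\|\cdot\|_\phi$ implies convergence in their norms.

The finite measure with density $\phi^2/q_0$ is invariant under permutations and sign changes of the coordinates. Its one-dimensional marginal density $\varpi(z)$ lies between two positive multiples of $\phi(z)/\cosh z$. Let $\pi_\ell$ be the orthonormal polynomials for $\varpi$. For odd $\ell$, set
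$$b_i(y)=\pi_\ell(y_i)\phi(y).$$
As $\pi_\ell$ is odd, the $b_i$ are orthonormal for $\|\cdot\|_{q_0}$. They are also orthogonal to the space $W_*$ spanned by all $y_l^a\phi(y)$ with $a<\ell$. By sign symmetry and the convexity of the reciprocal,
$$\Big\|\sum_ib_i(y)u_i(x)\Big\|_{q_1}^2=\sum_i\|b_iu_i\|_{q_1}^2\le\sum_{i,l}\|u_i\|^2_{\phi_{\mu_l'}}\int\frac{h_lb_i^2}{q_0}.\tag{5}$$
The terms with $l=i$ sum to at most $A$. Since $h_l\le\cosh y_l/\cosh y_i$, the other terms sum to at most a constant, independent of $\ell$, times
$$\tau_\ell=\int\pi_\ell(z)^2\,\frac{\varpi(z)}{\cosh z}\,dz.$$

We claim that $\tau_\ell$ is arbitrarily small for suitable odd $\ell$. The sum $\sum_{\ell<L}\pi_\ell(z)^2$ is the maximum of $f(z)^2/\int f^2\varpi$ over polynomials of degree less than $L$. Since $\varpi$ exceeds a positive multiple of $e^{-z^2}$, this sum is at most a constant times its analogue for the weight $e^{-z^2}$. The orthonormal Hermite polynomials tend to zero uniformly on compact sets (Szegő, 1975, §8.22), so the sum is $o(L)$ on compact sets. As $1/\cosh z$ vanishes at infinity, it follows that $L^{-1}\sum_{\ell<L}\tau_\ell\to0$, which proves the claim. Fix an odd $\ell$ for which the right side of Eq. (5) is at most $A+\gamma$.

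(2) We next place the light components. Let $m_j$ be $\zeta$ times the $j$th column of $S$. Define
$$Y=\{a\eta e_i:\ a=0,\dots,\ell-1,\ i=1,\dots,d\},\qquad W_0=\mathrm{span}\{\phi_m:m\in Y\}.$$
As $\eta\to0$, the divided difference of $z\mapsto\phi_{ze_i}$ at $0,\eta,\dots,a\eta$ tends to $He_a(y_i)\phi/a!$ in $\|\cdot\|_\phi$. Thus $W_0$ has a basis that tends to a basis of $W_*$.

Similarly, the divided difference at $0,0,\eta,\dots,(\ell-1)\eta$ tends to $He_\ell(y_i)\phi/\ell!$. Modulo $W_0$ it is a nonzero multiple of $y_i\phi$, and the multiple does not depend on $i$. Finally, $(\phi_{m_j}-\phi)/\zeta\to\sum_iS_{ij}y_i\phi$ as $\zeta\to0$.

Choosing first $\eta$ and then $\zeta$ small, we obtain a number $c\ne0$ and functions $\tilde b_j\in c\,\phi_{m_j}+W_0$ as close as we wish to $\sum_iS_{ij}b_i$. The $b_i$ are orthonormal and orthogonal to $W_*$, and $|Sa|\ge|a|$. We can therefore arrange that
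$$\min_{u\in W_0}\Big\|u+c\sum_ja_j\phi_{m_j}\Big\|_{q_0}\ge(1-\gamma)|a|\quad\text{for all }a,\tag{6}$$
$$\Big\|\sum_j\tilde b_j(y)v_j(x)\Big\|_{q_1}^2\le A+2\gamma,\tag{7}$$
and that the points $m_j$, the points of $Y$ and the points $\pm e_i$ are all distinct.

(3) Eq. (6) controls only changes in the mixing proportions. The purpose of the second block is to prevent the other parameters from being slower. Let $w=(w_0,w_1,\dots,w_k)$, and put
$$Q=w_1^3+\dots+w_k^3,\qquad R=Q^{p+1},\qquad D=3p+3.$$
The polynomials $w^\beta R$ with $|\beta|\le p$ are orthogonal for $\|\cdot\|_F$, since their exponents differ modulo three. By symmetry, the monomials of $R$ that contain a given variable carry at most a fraction $(p+1)/k$ of $\|R\|_F^2$. Multiplication by $w^\beta$ multiplies the squared norm of a monomial of $R$ by $\beta!$ if the two share no variable, and by a bounded factor otherwise. We can thus fix $k\ge2$ so large that
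$$\|w^\beta R\|_F^2\le(1+\gamma)^2\beta!\,\|R\|_F^2\qquad(|\beta|\le p).\tag{8}$$

The polynomial $1-Q$ is irreducible over $\mathbb C$, and its real zeros form a smooth hypersurface, which is therefore Zariski dense in its complex zeros. Hence a polynomial $G$ of degree at most $D$ that is flat on this hypersurface is a scalar multiple of $(1-Q)^{p+1}$. The functional $G(0)-(-1)^{p+1}\langle G,R\rangle_F/\|R\|_F^2$ vanishes on such polynomials. By linear algebra, there are finitely many points $\xi$ with $Q(\xi)=1$, and polynomials $f_\xi$ of degree at most $p$, such that
$$G(0)-\sum_\xi(f_\xi(\partial)G)(\xi)=(-1)^{p+1}\frac{\langle G,R\rangle_F}{\|R\|_F^2}\qquad(\deg G\le D).$$
Apply this identity to the Taylor terms of $w\mapsto e^{\varepsilon w\cdot t}$. It shows that
$$r_\varepsilon=\phi-\sum_\xi f_\xi(-\varepsilon\partial)\phi_{\varepsilon\xi}$$
has symbol $\pm R(\varepsilon t)/\|R\|_F^2$ plus terms of higher degree in $\varepsilon t$. Consequently
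$$\|r_\varepsilon\|_\phi=(1+o(1))\,\varepsilon^D/\|R\|_F\qquad(\varepsilon\to0).\tag{9}$$

(4) We now assemble the mixture and bound $\Lambda$. In the coordinates $(y,w,x)$, the heavy means are $(\pm e_i,0,\mu_i')$ and the light means are $(m_j,0,\mu_j)$. The retained part of each medium mean will lie in the set
$$Z=\{(m,w):m\in Y,\ w_1=\dots=w_k=0\}\ \cup\ \{(m,w):m\in Y\cup\{m_j\}_j,\ Q(w)=\varepsilon^3\}.$$
The function $\sum_j\phi_{m_j}(y)\phi(w)v_j(x)$ is an admissible light term in Lemma 2. It differs from
$$c^{-1}r_\varepsilon(w)\sum_j\tilde b_j(y)v_j(x)$$
by a finite sum of terms $[f(-\partial)\phi_z](y,w)\,v_j(x)$, with $z\in Z$ and $\deg f\le p$.

In each such term, approximate $v_j$ by a finite difference of translates of $\phi$. For each translate, move $z$ slightly in the $w_0$ direction, so that all the resulting points of $Z$ are distinct. Take the Gaussians that appear in this way as the medium components. The approximating sum lies in $W$, and for fixed $\varepsilon$ its error can be made as small as we wish. The heavy mixture is $q_1(y,x)\phi(w)$, so Eq. (7) gives
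$$\Lambda\le c^{-2}\|r_\varepsilon\|_\phi^2\,(A+3\gamma).\tag{10}$$

(5) Finally we bound $\Lambda^-$, uniformly over the choice of medium means in $Z$. Let polynomials $G_j(y,w)$ of degree at most $p$ be given, with $\sum_j\|G_j\|_F^2=1$. Choose polynomials $\chi_j(y)$ such that $\chi_j-1$ is flat at $m_j$, while $\chi_j$ is flat at the other $m_l$, on $Y$ and at the $\pm e_i$. Put
$$F_1(y,w)=\sum_j\chi_j(y)\,G_j(y-m_j,w).$$
Write $G_j(0,w)=\sum_\beta a_{j\beta}w^\beta$, so that $\sum_{j,\beta}\beta!\,a_{j\beta}^2\le1$. By Eq. (6) and the Riesz representation theorem, there are functions $\psi_\beta(y)$ such that $\psi_\beta*\phi$ vanishes on $Y$, equals $a_{j\beta}$ at $m_j$, and
$$\int\psi_\beta^2q_0\le\frac{c^2}{(1-\gamma)^2}\sum_ja_{j\beta}^2.$$
Put $F_0=\sum_\beta(\psi_\beta*\phi)(y)\,w^\beta$. Then $F_0(m,w)=F_1(m,w)$ for all $w$ whenever $m$ is in $Y$ or is one of the $m_j$. Define
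$$F=\big(F_1-\varepsilon^{-3}QF_0\big)\big(1-\varepsilon^{-3}Q\big)^p.$$
Where $w_1=\dots=w_k=0$, the cubic $Q$ is flat, and so $F-F_1$ is flat. Thus $F$ has the derivatives required for Eq. (4) at the light means, at the heavy means, and on the first part of $Z$. On the second part of $Z$ it is a product of $p+1$ vanishing factors, and so it is flat there too.

We have $F=\psi*\phi$, where $\psi$ is obtained by replacing $\psi_\beta*\phi$ by $\psi_\beta$ and monomials by Hermite polynomials. As a polynomial in $\varepsilon^{-3}$, the function $F$ has leading term $\pm\varepsilon^{-D}RF_0$. Orthogonality of the $w^\beta R$ and Eq. (8) therefore give
$$\Big(\int\psi^2q_0(y)\phi(w)\Big)^{1/2}\le\frac{1+\gamma}{1-\gamma}\,|c|\,\|R\|_F\,\varepsilon^{-D}+O(\varepsilon^{3-D}),$$
uniformly in the $G_j$. Combining this with Eqs. (4), (9) and (10), we obtain
$$\frac1{C_p(n)}\le\frac{\Lambda}{\Lambda^-}\le(1+o(1))\Big(\frac{1+\gamma}{1-\gamma}\Big)^2(A+3\gamma).$$
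Let $\varepsilon\to0$ and then $\gamma\to0$. □

It remains to choose $S$. A convolution matrix is the natural candidate, since the upper bound came from a Fourier transform.

**Lemma 4** *Let $p\in\{1,2\}$, and let $g_1,\dots,g_k$ be real polynomials on $\mathbb R^n$ of degree at most $p$. Let $G$ satisfy $\|G\|_F<\infty$ and $G(0)=1$, and suppose that $G(i\omega)$ is a power series in $|\omega|^2$ with all coefficients positive. If $G(i\omega)^2\ge\sum_l|g_l(i\omega)|^2$ for all real $\omega$, then*
$$C_p(n)\ge\sum_l\|g_l\|_F^2\big/\|G\|_F^2.$$

**Proof.** Adjoin a small constant $g_0=a>0$, and write $g=(g_0,\dots,g_k)$. Let $\tilde G$ be $1+2a$ times a Taylor polynomial of $G$. If its degree is large, then $\tilde G(i\omega)\ge|g(i\omega)|$ for all real $\omega$. Outside a compact set the term in $|\omega|^4$ suffices for this, and on the compact set we use uniform convergence and $G(i\omega)\ge1$. Moreover, $\|\tilde G\|_F\le(1+2a)\|G\|_F$.

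For $L>0$, define a polynomial matrix $T(t)$ by
$$T(t)z=\Big(\frac{\tilde Gz_0}{a},\ L\Big(z_1-\frac{g_1z_0}{a}\Big),\ \dots,\ L\Big(z_k-\frac{g_kz_0}{a}\Big)\Big).$$
Then $Tg=(\tilde G,0,\dots,0)$. For complex $z$ and for $t=i\omega$,
$$|z|\le|\tilde Gz_0/a|+|z-gz_0/a|\le(1+L^{-2})^{1/2}\,|T(i\omega)z|.\tag{11}$$
Replace each variable $t_l$ in $T$ by $\sinh(ht_l)/h$. The result is a finite sum $T^h(t)=\sum_{\nu\in h\mathbb Z^n}T_\nu e^{\nu\cdot t}$ with real matrices $T_\nu$. The substitution preserves the imaginary axis, so Eq. (11) holds for $T^h$. Also $T^hg\to Tg$ in $\|\cdot\|_F$ as $h\to0$.

Let $V$ be a large cube in $h\mathbb Z^n$. Let $S$ be the block matrix with blocks $(1+L^{-2})^{1/2}T_{\mu-\mu'}$, where the column index $\mu$ runs over $V$ and the row index $\mu'$ runs over all lattice points that give a nonzero block row. Parseval's identity and Eq. (11) show that $|Sz|\ge|z|$.

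Attach the point $\mu'$ to the rows of block $\mu'$. Attach the point $\mu$ and the polynomials $g_0,\dots,g_k$ to the columns of block $\mu$. Before normalization, each block row away from the boundary of $V$ contributes $(1+L^{-2})\|T^hg\|_F^2$ to $A$. There are $o(|V|)$ other block rows, and their contributions are bounded. Letting $V$ grow in Lemma 3, we obtain
$$\frac1{C_p(n)}\le\frac{(1+L^{-2})\,\|T^hg\|_F^2}{\sum_l\|g_l\|_F^2}.$$
Now let $h\to0$, $L\to\infty$ and $a\to0$, in that order. □

**Proof of Theorem 2.** The upper bounds follow from Theorem 1.

(1) For $p=1$, let $s$ minimize $\Phi_n(s)/s$ on $(0,n]$, and abbreviate $\Phi=\Phi_n(s)$ and $\Phi'=\Phi_n'(s)$. Then $\Phi\ge s\Phi'$, with equality if $s<n$. Let $G(t)$ be the average of $\cos(t\cdot\omega')$ over the sphere $|\omega'|^2=s$. We have $G(i\omega)=\Phi_n(\sqrt s\,|\omega|)$ and $\|G\|_F^2=\Phi$.

The square $G(i\omega)^2$ is a convex function of $|\omega|^2$, so it lies above its tangent at $|\omega|^2=s$:
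$$G(i\omega)^2\ge\Phi(\Phi-s\Phi')+\Phi\Phi'|\omega|^2.$$
Apply Lemma 4 to the constant $\sqrt{\Phi(\Phi-s\Phi')}$ and the $n$ polynomials $\sqrt{\Phi\Phi'}\,t_l$. This gives
$$C_1(n)\ge\Phi+(n-s)\Phi'=n\Phi/s,$$
where the equality holds both when $s=n$ and when $\Phi=s\Phi'$.

For $n=1$, the function $\Phi_1(s)/s=\cosh(s)/s$ decreases on $(0,1]$, so $C_1(1)=\cosh1$. By Eq. (3), $\Phi_n(z\sqrt n)$ is at least $1+z^2/2$ and tends to $e^{z^2/2}$ locally uniformly. Hence $C_1(n)/\sqrt n\to\min_{z>0}e^{z^2/2}/z=\sqrt e$.

(2) For $p=2$, take $G=e^{-b|t|^2/2}$ with $b=\sqrt{2/(n+2)}$. Then $\|G\|_F^2=(1-b^2)^{-n/2}=(1+2/n)^{n/2}$. Take the $n(n+1)/2$ polynomials $g_\beta=eb\,t^\beta/\sqrt{2\,\beta!}$ with $|\beta|=2$, each of squared norm $e^2/(n+2)$. Since $ez\le e^z$,
$$\sum_\beta|g_\beta(i\omega)|^2=(eb|\omega|^2/2)^2\le G(i\omega)^2.$$
Lemma 4 gives the stated lower bound. Both it and $U_2(n)$ are asymptotic to $en/2$. □

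## 5 Unequal covariances and known mixing proportions

Theorem 1 assumes that the components share a regression of $x$ on $y$, and that the mixing proportions are estimated. We now show that neither assumption can be removed. The second part below concerns the setting of Xu and Jordan's Theorem 2, in which only the means are estimated.

**Theorem 3** *(a) Let $p\in\{1,2\}$ and $n=1$. The ratio $\kappa_p(\Theta)/\kappa_p(\Theta^-)$ is unbounded over mixtures of five Gaussians in $\mathbb R^3$ with covariances in any given neighborhood of $I$.*

*(b) Let only the means be estimated, and let $\lambda$ be the smallest eigenvalue of $I_c^{-1}I_o$. Consider $K$ equally weighted Gaussians in the plane, with covariance $I$ and means $(j\varepsilon,0)$ for $0\le j<K$. If the second feature is discarded, then $\lambda(\Theta^-)/\lambda(\Theta)\to K$ as $\varepsilon\to0$.*

**Proof.** (a) We use Lemma 2 in coordinates $(y,w,x)$, and discard $x$. The heavy component is $N(0,I)$, and the light component is $N((2\zeta,0,0),I)$. The medium components are
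$$N((\zeta,0,0),I),\qquad N((0,\theta^2,0),\Sigma_\theta),\qquad N((\zeta,\theta^2,0),\Sigma_\theta),$$
where $\Sigma_\theta$ is the identity except that the covariance of $y$ and $x$ is $\theta$.

In the reduced model all covariances are $I$. Given $G(y,w)$ of degree at most $p$ and unit norm, apply Hermite interpolation in $y$ to each coefficient of a power of $w$. This gives a polynomial $F$, of degree at most $3p+2$ in $y$, that is flat on the lines $y=0$ and $y=\zeta$ and agrees with $G(y-2\zeta,w)$ to order $p$ at $(2\zeta,0)$. Rescaling $y$ by $\zeta$ shows that its coefficients are $O(\zeta^{-3p-2})$. By Eq. (4), $\Lambda^-\ge c\,\zeta^{6p+4}$, with $c>0$ independent of $\theta$ and of $\zeta\le1$.

For the full model, take the divided difference of $z\mapsto e^{zs}$ at the nodes $0,1,2$, with multiplicities $p+2$, $p+2$, $p$. It has the form
$$f_0(s)+f_1(s)e^s+f_2(s)e^{2s}=O(s^{3p+3}),$$
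where $f_0$ and $f_1$ have degree at most $p+1$ and $f_2$ has degree at most $p-1$. The number $f_2(0)$ is the $(p-1)$th derivative of $[z(z-1)]^{-p-2}$ at $z=2$, which is nonzero.

Put $s=\zeta t_1$ and multiply by $t_3$. The resulting symbol has norm $O(\zeta^{3p+3})$. Its last term belongs to the light component, with a polynomial of degree at most $p$ and norm at least $|f_2(0)|$. Its other terms are combinations of $t_3t_1^le^{a\zeta t_1}$, with $a\in\{0,1\}$ and $l\le p+1$. For $l=0$ these are symbols of elements of $W$. For $l\ge1$ they are the limits in norm, as $\theta\to0$, of
$$t_1^{l-1}e^{a\zeta t_1}\big(e^{\theta^2t_2+\theta t_1t_3}-1\big)/\theta,$$
which are also symbols of elements of $W$. Thus $\Lambda=O(\zeta^{6p+6})$ when $\theta$ is small enough in terms of $\zeta$. The ratio $\Lambda^-/\Lambda$ is then at least a positive multiple of $\zeta^{-2}$.

(b) For $b\in\mathbb R^K$, put $u=\sum_jb_j\phi_{j\varepsilon}(y)$. The information matrices split into a block for each coordinate of the means. The Rayleigh quotients of the two blocks are
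$$\frac{\|u'\|^2_{\rho^-}}{K|b|^2}\qquad\text{and}\qquad\frac{\|u\|^2_{\rho^-}}{K|b|^2},$$
and only the first remains in the reduced model.

Write $u=\sum_{a<K}c_a\Delta_a$, where $\Delta_a$ is $a!$ times the divided difference of $z\mapsto\phi_z$ at $0,\varepsilon,\dots,a\varepsilon$. Then $\Delta_a\to He_a\phi$ and $\Delta_a'\to-He_{a+1}\phi$ in $\|\cdot\|_\phi$. Also $\phi/\rho^-$ is at most $K$ and tends to one pointwise. As quadratic forms in $c$, we therefore have
$$\|u'\|_{\rho^-}^2\to\sum_a(a+1)!\,c_a^2,\qquad\|u\|_{\rho^-}^2\to\sum_aa!\,c_a^2,\qquad\varepsilon^{2K-2}|b|^2\to c_*\,c_{K-1}^2,$$
with a constant $c_*>0$. The ratio of the minima of the two quotients tends to $K!/(K-1)!=K$. □

## 6 Conclusions

We have compared the effective Hessian of EM before and after features are discarded. Although discarding features can only reduce the separation of the components, it can improve the condition number. For a common covariance the improvement has an absolute limit. With known covariances the limit is $\cosh1$ for one feature and about $\sqrt{en}$ for $n$ features, and for the full EM update it is about $en/2$. Consequently, if the condition number of the full problem is much larger than the number of features, no choice of features will make the problem well conditioned. Arbitrarily small differences between the covariances remove this limit.

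These are worst-case statements about the local rate in the large-sample limit. The mixtures of Section 4 have many components, many retained features and very unequal mixing proportions, and we do not know how much smaller the factors are for equal proportions. The exact value of $C_2(n)$ for finite $n$ also remains open.
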